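# On Complete Samples for Infinitary Regular Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which ultimately-periodic words a sample must contain if an ω-automaton is to be synthesized from it. Listing all words up to a given size makes minimal synthesis polynomial for finite words. We show that for ω-words it leaves the problem NP-complete. On the other hand, for the class $\mathbf B\cap\overline{\mathbf B}$ studied by Maler and Pnueli, membership queries suffice once the sample visits every state and exercises one arbitrary cycle in each maximal strongly-connected component. For this class we also reduce the size of a word distinguishing two $n$-state automata from $n^2$ to $2n-1$, and construct complete test suites. These reduce the number of equivalence queries for polynomial learning from $n$ to the optimal $O(n/\log n)$.

## 1 Introduction

### 1.1 Motivation

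A learning algorithm based on equivalence queries needs somebody who can judge its conjectures. A customer who describes a reactive system by good and bad scenarios can rarely do so. The customer can list scenarios and classify further ones on request, and the designer must decide when enough has been seen. For finite words there are two classical criteria: the sample may contain all words up to some length, or it may exercise all transitions of the unknown automaton.

[Maler and Pnueli (1995)] showed how to learn a class of ω-regular sets with equivalence queries. Their survey mentions both criteria. They observe that the second would have to be changed for ω-words, because a sample can traverse all the transitions of a cycle without ever staying on it. They do not say how to change it, and they do not return to the first. As far as we know, the question has not been taken up since: *when is a sample of ultimately-periodic words complete?*

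### 1.2 Theoretical Significance

The two criteria, which both lead to polynomial algorithms in the finitary case, behave differently on ω-words.

1. A periodic word presents its period again and again, so a short example can constrain transitions far apart along a run. We use this to show that finding a smallest automaton compatible with *all* examples up to a given size is NP-complete (theorem 4).

2. An automaton can have exponentially many cycles, and the product of two $n$-state automata can have simple cycles of quadratic length. Neither fact matters in $\mathbf B\cap\overline{\mathbf B}$. One arbitrary cycle in each component suffices (theorem 8), and inequivalent automata differ on a word of size at most $2n-1$ (theorem 9).

The second point yields the missing notion of a representative sample, test suites of the same order of size as the classical ones, and an optimal bound on equivalence queries.

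Section 2 fixes the notation and section 3 reviews earlier work. Section 4 contains the negative results and section 5 the positive ones. An example run appears in section 6.

## 2 Automata and Ultimately-Periodic Words

Let $\Sigma$ be a fixed alphabet of $\sigma\ge2$ letters, and let $\lambda$ be the empty word. The *size* of an ultimately-periodic word $\alpha=\alpha_1\alpha_2\ldots$ is the least $|u|+|v|$ such that $\alpha=uv^\omega$. We write $\Lambda_\ell$ for the set of words of size at most $\ell$.

**Claim 1** *Let $\alpha\in\Lambda_\ell$ and $p>\ell$. If $\alpha_p$ differs from the $\ell-1$ letters preceding it, then $\alpha=v^\omega$ with $|v|=\ell$.*

**Proof:** Write $\alpha=uv^\omega$ with $|u|+|v|\le\ell$. Since $p-|v|>|u|$, we have $\alpha_{p-|v|}=\alpha_p$, and so $|v|\ge\ell$. ∎

All automata $(\Sigma,Q,\delta,q_0,F)$ are deterministic and complete. $Inf(\alpha)$ is the set of states that the run on $\alpha$ visits infinitely often. A $\mathbf B$-automaton accepts when $Inf(\alpha)\cap F\neq\emptyset$, and a $\overline{\mathbf B}$-automaton when $Inf(\alpha)\subseteq F$. A Muller automaton accepts when $Inf(\alpha)$ belongs to a given family of sets.

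**Definition 1 (Weak automata)** *A $\mathbf B$-automaton is weak if $F$ is a union of maximal strongly-connected components (MSCCs). By a component we mean an MSCC that contains a cycle. Its mark says whether or not it lies in $F$.*

Every run settles in a component, whose mark decides acceptance. Weak automata accept exactly the class $\mathbf B\cap\overline{\mathbf B}$ of sets having both a $\mathbf B$-automaton and a $\overline{\mathbf B}$-automaton.

A word *separates* two states if it is accepted from exactly one of them. States that no word separates are *equivalent*. Every set in $\mathbf B\cap\overline{\mathbf B}$ has a *minimal* weak automaton, whose states are reachable and pairwise inequivalent [Staiger (1983)]. It can be computed in polynomial time from any weak automaton for the set [Löding (2001)].

**Definition 2 (Samples)** *A sample is a finite set of ultimately-periodic words, each labeled positive or negative. An automaton is compatible with it if it accepts the positive words and rejects the negative ones. A sample is uniform-complete if its set of words is $\Lambda_\ell$ for some $\ell$.*

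## 3 Samples and Experiments

The finitary theory begins with [Moore (1956)], who showed that two inequivalent states of an $N$-state machine are separated by a word shorter than $N$. Finding a smallest automaton compatible with an arbitrary sample is NP-complete [Gold (1978)]. If the sample consists of all words up to some length, the problem is polynomial [Trakhtenbrot and Barzdin (1973)], but it becomes hard again when a small fraction of them is missing [Angluin (1978)]. Given a *representative* sample, one that exercises every live transition, the target can be identified in polynomial time with membership queries [Angluin (1981)].

[Vasilevskii (1973)] and [Chow (1978)] showed that $O(n^2\sigma^{d+1})$ tests distinguish a minimal $n$-state machine from all inequivalent machines with at most $n+d$ states. The algorithm of [Angluin (1987)] asks up to $n$ equivalence queries. [Balcázar et al. (1994)] showed that the right number for polynomial learning is $\Theta(n/\log n)$.

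For ω-words, the oracle MEMBER classifies an ultimately-periodic word. The oracle EQUIV either confirms a conjecture or returns an ultimately-periodic counter-example. We will use the following result.

**Theorem 2 (Maler and Pnueli)** *An algorithm $L^\omega$ learns every $U\in\mathbf B\cap\overline{\mathbf B}$ from MEMBER and EQUIV. Its time is polynomial in the number $n$ of states of the minimal automaton and the largest size $m$ of a counter-example. Its conjectures are weak automata with at most $n$ states.*

$L^\omega$ asks $O(n^2)$ equivalence queries. The best previous bound we know is $n$, due to [Alluwayma et al. (2025)], whose learner keeps one loop for each state of its conjecture.

For the size of a word distinguishing two $n$-state weak automata, [Maler and Pnueli (1995)] give the bound $n^2$. [Angluin and Fisman (2022)] use $O(n^4)$ for more general acceptance conditions. Both bounds come from the product automaton. The latter paper constructs *characteristic* samples, which are tailored to a learner and contain words separating all pairs of states. A representative sample need not contain such words.

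## 4 Difficulties with Infinitary Samples

### 4.1 Exercising All Transitions

We first confirm that the finitary definition of a representative sample fails.

**Claim 3** *For every $k=2^b\ge2$ there are $2^k-1$ weak automata with $2k$ states, and one sample of at most $4k$ positive words that exercises every transition of each. Identifying one of these automata from this sample takes $2^k-2$ membership queries in the worst case.*

**Proof:** Let $w=w_0\ldots w_{k-1}\in\{0,1\}^k-\{0^k\}$. Take a complete binary tree of depth $b$ with leaves $0,\ldots,k-1$. Leaf $i$ goes to leaf $i+1\bmod k$ on $w_i$, and to a sink on the other letter. Only the sink is accepting.

The words $x0^\omega$ with $x\in\{0,1\}^{b+2}$ are accepted and exercise all transitions. A rejected word determines $w$, so a positive answer to a query excludes at most one candidate. ∎

### 4.2 Uniform-Complete Samples

**Theorem 4** *Let $\Sigma=\{0,1,\#,?\}$. Given a uniform-complete sample, listed in full, and a number $K$, it is NP-complete to decide whether some weak automaton with at most $K$ states is compatible with the sample. The problem is also NP-hard for $\mathbf B$, $\overline{\mathbf B}$ and Muller automata.*

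As in [Gold (1978)] and [Angluin (1978)], the sample will fix an automaton up to a few transitions that encode a truth assignment. Those reductions omit the examples that would reveal the assignment. We may omit nothing, so we arrange that every revealing example is too large.

**Proof:** Distinct words of $\Lambda_\ell$ differ within $\ell+\ell^2$ letters. A tree of prefixes with two sinks therefore gives a compatible weak automaton of polynomial size. Compatibility can be checked in polynomial time, so the problem is in NP.

For hardness, let $\Phi$ be a CNF formula over $x_1,\ldots,x_r$ in which no clause is empty or mentions a variable twice. Let $b\ge4$ be least such that $2^b$ is at least $r$ and at least the number of clauses. Repeating clauses if necessary, index them as $c_w$, $w\in\{0,1\}^b$. Put

$$h=4b,\qquad \ell=4h,\qquad z_w=0^{\ell-1-b}w,\qquad \gamma_w=(z_w\#)^\omega,$$

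and let $Z$ be the set of prefixes of the words $z_w$.

*The automata.* For each assignment $\tau$ we define an automaton $\mathcal A_\tau$. It has two sinks $\top$ and $\bot$, and only $\top$ is accepting. Transitions not mentioned below lead to $\bot$. There are three further kinds of states.

The *track states* are the following, for $z\in Z$, $1\le i\le r$ and $t\in\{0,1\}$:

$$(0,z);\qquad (i,z)\ \text{ if }|z|<h;\qquad (i,z,t)\ \text{ if }|z|\ge h.$$

The initial state is $(0,\lambda)$. We call $(i,z,0)$ and $(i,z,1)$ *twins*. The transitions are as follows.

- A bit is appended to $z$ whenever the result is in $Z$, and the other coordinates are kept.
- The transition that creates the third coordinate leads from $(i,0^{h-1})$ on $0$ to $(i,0^h,\tau(x_i))$. It is called a *fork*. Forks are the only transitions that depend on $\tau$.
- On $\#$, the state $(0,z_w)$ goes to $(j,\lambda)$, where $x_j$ is the first variable of $c_w$.
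- The $\#$-transition of $(i,z_w,t)$ is called a *decision*. Suppose $x_i$ occurs in $c_w$. If the value $t$ satisfies its literal, the decision leads to $\top$. Otherwise it leads to $(j,\lambda)$ for the next variable $x_j$ of $c_w$, or to $\bot$ if there is none. If $x_i$ does not occur in $c_w$, the decision leads to $\top$ for $t=1$ and to $\bot$ for $t=0$.

Thus the decisions of two twins send exactly one of them to $\top$. The number of track states is at most $(2r+1)(\ell+2^{b+1})\le2^{2b+5}\le2^{h-1}$.

The *entry states* form a complete binary tree with $2^{h-1}-1$ nodes, whose root is reached from the initial state on $1$. Through this tree, the words $1y$ with $y\in\{0,1\}^{h-1}$ lead to non-initial track states, in such a way that each of these states is reached.

Give every track state and entry state a *name* in $\{0,1\}^h$, so that two distinct states share a name exactly when they are twins. There is a *test state* $\langle y\rangle$ for every suffix $y$ of a name, with $\langle\lambda\rangle=\top$. A state named $y$ goes to $\langle y\rangle$ on $?$, and $\langle ay\rangle$ goes to $\langle y\rangle$ on $a$.

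Let $K$ be the total number of states. The run of $\mathcal A_\tau$ on $\gamma_w$ examines the literals of $c_w$ in turn. It ends in $\top$ if $\tau$ satisfies $c_w$, and in $\bot$ otherwise.

*The sample.* We show that the $\gamma_w$ are the only words of $\Lambda_\ell$ on which two of the automata can disagree. Let $\alpha$ be such a word. Except at decisions, twins move to twins or to a common state. So the run on $\alpha$ takes a fork and later a decision, say on the letter $\alpha_p$.

No fork is taken within the first $h$ letters, and a decision comes at least $\ell-h$ letters after a fork. Hence $p>\ell$. Any earlier $\#$ led to a state $(j,\lambda)$, and so lies at least $\ell$ positions before $p$. By claim 1, $\alpha=v^\omega$ with $|v|=\ell$. In particular $\alpha_{p-\ell}=\#$, so the $\ell$ letters ending at position $p$ spell some $z_w\#$, and $v$ is a rotation of this word.

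If $v$ began with $1$, a $\#$ would occur among its first $b+1$ letters. It would be read in an entry state and lead to $\bot$. So the run starts through the states $(0,z)$, its first $\#$ is at position $\ell$, and $\alpha=\gamma_w$.

Now label every $\gamma_w$ positive, and label the rest of $\Lambda_\ell$ as all the $\mathcal A_\tau$ do. Since $\ell=O(\log|\Phi|)$, this takes polynomial time. If $\tau$ satisfies $\Phi$, then $\mathcal A_\tau$ is compatible with the sample. It can be regarded as an automaton of any of the four types.

*The converse.* Let $\mathcal C$ be a compatible automaton, of any of these types, with at most $K$ states. Fix any one of the $\mathcal A_\tau$. For each of its states $q$ choose an access word $s_q$ that avoids forks. We use $\lambda$ for the initial state, words of length $h$ for the other track states, shorter words for entry states, and words of length at most $2h+1$ for the rest.

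Two states that are not twins are separated by a word of size at most $h+2$:

- A state named $y$ is separated from $\top$ by $?^\omega$, and from every other non-twin by $?y?^\omega$.
- A state $\langle y\rangle$ is separated by $y?^\omega$ from $\bot$ and from every other $\langle y'\rangle$ with $|y'|\ge|y|$.

The twins $(i,z,0)$ and $(i,z,1)$ are separated by $z'\#^\omega$, where $zz'$ is some $z_w$. This word has size at most $\ell-|z|$.

Let $x$ be an access word, or an access word followed by one letter, and let $q$ be the state it reaches. Let $q'\ne q$, and exclude the case where $x$ ends with a fork and $q'$ is the twin of $q$. Let $e$ be the word above that separates $q$ from $q'$. We check that $xe$ and $s_{q'}e$ are in $\Lambda_\ell$.

- If $q,q'$ are not twins, both sizes are at most $(2h+2)+(h+2)\le\ell$.
- If they are twins with second coordinate $z$, then $|s_{q'}|=h\le|z|$. Either $|x|=h$, or $|x|=h+1$ and the last transition of $x$ leaves a state that has a twin, in which case $|z|\ge h+1$. So $|x|\le|z|$ as well.

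Neither word is a $\gamma_w$, since both are eventually constant. They therefore have different labels, and $x$ and $s_{q'}$ reach different states of $\mathcal C$.

Taking $x=s_q$ shows that the access words reach $K$ different states, which are thus all the states of $\mathcal C$. Taking $x=s_pa$ determines every transition of $\mathcal C$, except that a fork may lead to either twin. Hence $\mathcal C$ has the transition graph of some $\mathcal A_{\tau'}$. The word $\#^\omega$ is negative, so $\mathcal C$ rejects all words that end in $\bot$. Every $\gamma_w$ must then end in $\top$, and $\tau'$ satisfies $\Phi$. ∎

Under a standard assumption, even approximation is out of reach. Assume there are functions $f_\kappa:\{0,1\}^k\to\{0,1\}$, computed by branching programs of size $k^{O(1)}$, that for a random key $\kappa$ no polynomial-time oracle algorithm can distinguish from a random function. This follows from the hardness of factoring Blum integers [Naor and Reingold (2004)]. We combine the repeated-input simulation of [Pitt and Warmuth (1990)] with the argument of [Razborov and Rudich (1997)].

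**Claim 5** *Under this assumption, there is no constant $c$ for which a polynomial algorithm finds, for every uniform-complete sample, a compatible weak automaton with at most $\mathrm{opt}^c$ states, where $\mathrm{opt}$ is the minimum.*

**Proof:** With $g:\{0,1\}^{\ell-1}\to\{0,1\}$ associate the sample on $\Lambda_\ell$ whose positive words are the $(x\#)^\omega$ with $g(x)=1$. A branching program for $g$ with $s$ nodes gives a weak automaton with $O(s\ell)$ states. For each node it reads one block from $\{0,1\}^{\ell-1}\#$ and remembers the tested bit. It rejects malformed blocks, and reads two more blocks before accepting. By claim 1 it is compatible with the sample.

Let $\ell=\lceil C\log_2k\rceil$, and let $g$ be the oracle function with all but $\ell-1$ inputs set to zero. The sample has size polynomial in $k$. For $f_\kappa$ and large $k$ we have $\mathrm{opt}\le k^e$, with $e$ independent of $C$. There are only $2^{O(k^{ec}\log k)}$ automata with at most $k^{ec}$ states. So for $C=ec+1$, the sample of a random $g$ is compatible with one of them with vanishing probability. The supposed algorithm would distinguish the two cases. ∎

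### 4.3 Outside $\mathbf B\cap\overline{\mathbf B}$

The following examples show that theorems 9 and 11 below need weakness. They transfer to $\mathbf B$-automata by complementation.

**Claim 6** *Let $k\ge2$.*

1. *Two inequivalent $\overline{\mathbf B}$-automata with $2k+3$ states can agree on all words of size at most $k^2$.*
2. *For some minimal weak automaton with $2k+2$ states, $2^k$ words are needed to distinguish it from all inequivalent $\overline{\mathbf B}$-automata on the same transition graph.*

**Proof:** (1) Take two $a$-cycles $x_0,\ldots,x_{k-1}$ and $y_0,\ldots,y_k$, which together form $F$. Add states $\bar x,\bar y$ with the same outgoing transitions as $x_0,y_0$. The initial state is $y_0$. On $b$, the state $x_0$ stays put, the other $x_i$ go to $\bar y$, and the $y_i$ with $i\ne1$ go to $y_0$. The state $y_1$ goes on $b$ to $\bar x$ in the first automaton and to $\bar y$ in the second.

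The second automaton rejects exactly when infinitely many maximal blocks of $a$'s have length $1$ modulo $k+1$. When it accepts, so does the first. If only the first accepts, its run settles in the $x$-cycle, so almost all of these lengths are also divisible by $k$, and hence at least $k^2$. The word $(a^{k^2}b)^\omega$ shows that this can happen.

(2) Take the states $\mathbb Z_k\times\{0,1\}$ and two sinks, with one sink the only accepting state. A bit $y$ leads from $(i,x)$ to $(i+1,y)$. The letter $\#$ leads to the accepting sink if exactly one of $i=0$ and $x=1$ holds, and to the other sink otherwise. The words $0^j\#^\omega$ and $1^j\#^\omega$ separate all states.

For $w\in\{0,1\}^k$, add the states $(i,w_i)$ to $F$ and use $\overline{\mathbf B}$-acceptance. The $2^k$ sets of newly accepted words are non-empty and pairwise disjoint. ∎

## 5 One Cycle per Component

### 5.1 Covers

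**Definition 3 (Cover)** *A set $E\subseteq\Sigma^\omega$ covers an automaton if every component $C$ has a state from which the run on some word of $E$ stays in $C$.*

A *homomorphism* of transition graphs is a map $\varphi$ on states that commutes with every letter.

**Claim 7** *Let $\varphi$ be a homomorphism of $G$ onto $G'$, and let $D$ be a component of $G'$. Then $G$ has a component $\hat D$ with $\varphi(\hat D)=D$ such that, for every $q\in\hat D$, a word that keeps $\varphi(q)$ in $D$ also keeps $q$ in $\hat D$.*

**Proof:** Let $\hat D$ be a bottom MSCC of the subgraph induced by $\varphi^{-1}(D)$. For $q\in\hat D$, a path in $D$ from $\varphi(q)$ lifts to a path from $q$ in this subgraph, and such a path cannot leave $\hat D$. Hence $\varphi(\hat D)=D$, and $\hat D$ contains a cycle. It is an MSCC of $G$ because every cycle of $G$ that meets it is mapped into $D$. ∎

The next theorem refines that of [Staiger (1983)]. States may be merged not only when they are equivalent, but as soon as they agree on experiments with tails in a cover.

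**Theorem 8** *Let $E$ cover a weak automaton. Two states that no word of $\Sigma^*E$ separates are equivalent.*

**Proof:** Agreement on $\Sigma^*E$ is preserved by every letter, so it defines a quotient graph and a homomorphism $\varphi$ onto it. Let $C$ be a component, and let $D$ be the component of the quotient that contains $\varphi(C)$.

Choose $q\in C$ and a word $\alpha\in E$ that keeps $q$ in $C$. By claim 7 there is $\hat q\in\hat D$ with $\varphi(\hat q)=\varphi(q)$, and $\alpha$ keeps $\hat q$ in $\hat D$. Since $\alpha$ does not separate $q$ from $\hat q$, the components $C$ and $\hat D$ have the same mark.

Thus the mark of $C$ depends only on $D$, and acceptance depends only on the run in the quotient. ∎

Apply this to a disjoint union. Choose any one cycle in each component of two weak automata. If the automata are inequivalent, they differ on a word $uv^\omega$ where $v$ labels one of the chosen cycles.

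### 5.2 Short Distinguishing Words

A particular choice of cycle gives the exact analogue of Moore's bound. Lexicographically extreme words play a similar role in the independence theorem of [Ufnarovskii (1985)].

**Theorem 9** *Two inequivalent states of an $N$-state weak automaton are separated by a word of size at most $N-1$, which can be found in polynomial time. Consequently, two inequivalent $n$-state weak automata differ on a word of size at most $2n-1$.*

**Proof:** Consider the product graph restricted to pairs of inequivalent states. The run on a separating word never leaves this graph. Let $D$ be a bottom MSCC of it that is reachable from the given pair $(p,q)$.

A word that separates a pair in $D$ stays in $D$. The first coordinates of $D$ lie in a single component of the automaton, and so do the second coordinates. These two components must have different marks. Therefore the words that separate a pair in $D$ are *exactly* those that keep it in $D$.

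Order $\Sigma$. The lexicographically least word separating a pair in $D$ is obtained by always taking the least letter that stays in $D$. This walk enters a cycle, labeled by a power of some primitive word $v$. Let $k=|v|$, and let $\beta_1<\cdots<\beta_k$ be the distinct suffixes of $v^\omega$. Each $\beta_i$ is the least separating word of some pair on the cycle. So it separates two states that $\beta_1,\ldots,\beta_{i-1}$ do not.

Let $\Pi_j$ partition the states according to which of the words $u\beta_i$ with $|u|\le j$ they accept. We have just shown that $\Pi_0$ has at least $k+1$ blocks. As in Moore's argument, once $\Pi_{j+1}=\Pi_j$ the sequence is constant. Hence it is constant from $j=N-k-1$ on. The cycle is reachable from $(p,q)$, so some $u\beta_i$ separates $p$ from $q$, and we may take $|u|\le N-k-1$.

A pair is inequivalent exactly when it can reach a cycle of pairs with different marks, so all these steps are polynomial. For two automata, take their disjoint union. ∎

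The bound $N-1$ is attained by the initial state and the sink of the automaton that accepts a single word of size $N-1$. The bound $2n-1$ is within 3 of the truth. For $n\ge3$, the sets $b^{n-3}a\Sigma^\omega$ and $b^{n-3}(b^{n-2})^*a\Sigma^\omega$ have $n$-state automata, and they differ only on words whose first $a$ is at position $2n-4$ or later.

### 5.3 Representative Samples

**Definition 4 (Representative sample)** *A finite set $W$ of pairs $(u,v)\in\Sigma^*\times\Sigma^+$ is representative for $U\in\mathbf B\cap\overline{\mathbf B}$ if the following hold in the minimal automaton of $U$:*

1. *Every state is reached by a prefix of $uv$ for some $(u,v)\in W$.*
2. *Every component contains $Inf(uv^\omega)$ for some $(u,v)\in W$.*

The sample of claim 3 misses only one component, so no component can be exempted from the second condition.

**Algorithm 1 (Synthesis from a Sample)** *Input: a representative sample $W$ and the oracle MEMBER. Output: the minimal automaton.*

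1. *Let $P$ be the set of prefixes of the words $uv$, and let $E=\{v^\omega:(u,v)\in W\}$. For $s\in P\cup P\Sigma$, use MEMBER to maintain $row(s)=\{\alpha\in E:s\alpha\in U\}$.*
2. *While some $s,s'\in P$ have equal rows but $row(sa)$ and $row(s'a)$ differ on some $\alpha$, add $a\alpha$ to $E$.*
3. *Take the rows of $P$ as states, with initial state $row(\lambda)$ and $\delta(row(s),a)=row(sa)$.*
4. *Let $F$ be the union of the components in which the positive words of the sample settle.*

**Theorem 10** *Algorithm 1 runs in time polynomial in the total length of $W$ and returns a minimal automaton for $U$. It asks at most $(\sigma+1)|P|(|W|+n)$ membership queries, where $n$ is the number of states.*

**Proof:** A row depends only on the state reached in the minimal automaton, and $P$ reaches all $n$ states. Each iteration of step 2 increases the number of distinct rows of $P$. So there are fewer than $n\le|P|$ iterations, which gives the bounds.

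When step 2 ends, agreement of states on $E$ is preserved by every letter. States that agree on $E$ therefore agree on $\Sigma^*E$. The set $E$ is a cover, because for large $j$ the word $v^\omega$ keeps the state reached by $uv^j$ in the component containing $Inf(uv^\omega)$. By theorem 8, distinct states have distinct rows. Hence step 3 constructs the correct graph, and step 4 marks every component correctly. ∎

Steps 2 and 3 are those of [Angluin (1981)]. What theorem 8 adds is that the periods of the sample are the only tails ever needed. The marking conflicts that $L^\omega$ has to resolve cannot arise.

### 5.4 Checking a Conjecture

Let $\mathcal A$ be a minimal weak automaton with $n$ states. Let $S$ consist of one shortest access word for each state. Let $E$ consist of at most $n-1$ words, given by theorem 9, that together separate all states, and of one word $v^\omega$ for each component, where $v$ labels a simple cycle in it. For $d\ge0$ put

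$$T_d(\mathcal A)=S\,\Sigma^{\le d+1}E\ \cup\ S\,\Lambda_{d+1}.$$

This set has $O(n(n+d)\sigma^{d+1})$ words, each of size at most $2n+d$. Its first part is the suite of Vasilevskii and Chow, and checks the transitions. It remains to show that the cycles are checked too, although an extra state may lie on many long cycles.

**Theorem 11** *A weak automaton $\mathcal C$ with at most $n+d$ states that agrees with $\mathcal A$ on $T_d(\mathcal A)$ is equivalent to $\mathcal A$.*

**Proof:** Discard the unreachable states of $\mathcal C$. The words of $S$ reach $n$ different states of $\mathcal C$, including the initial one. The set of states reached by $S\Sigma^{\le j}$ grows strictly with $j$ until it is everything. So $S\Sigma^{\le d}$ reaches all states.

For a state $q$ of $\mathcal C$, let $\varphi(q)$ be the unique state of $\mathcal A$ that accepts the same words of $E$. Agreement on $S\Sigma^{\le d+1}E$ shows that this state exists and that $\varphi$ is a homomorphism onto $\mathcal A$ preserving the initial state.

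It suffices to show that every component $C$ of $\mathcal C$ has the same mark as the component $D\supseteq\varphi(C)$ of $\mathcal A$. Suppose that some $C$ does not. Since $E$ covers $\mathcal A$, the component $\hat D$ of claim 7 has the mark of $D$. Thus $\hat D\ne C$, and the states outside $C$ are still mapped onto all of $\mathcal A$. It follows that $|C|\le d$.

Choose $s\in S$ and a word $x$, as short as possible, such that $sx$ reaches $C$. If $x\ne\lambda$, then the $n$ states reached by $S$, the $|x|-1$ intermediate states and the states of $C$ are all different. So in either case $|x|+|C|\le d+1$.

From every state of $C$, some word $\beta$ of size at most $|C|$ stays in $C$. We obtain a word $sx\beta\in S\Lambda_{d+1}$ on which $\mathcal C$ settles in $C$ and $\mathcal A$ settles in $D$. The automata disagree on it, a contradiction. ∎

The exponential dependence on $d$ is unavoidable. For the one-state automaton accepting $\emptyset$, every word of $\Lambda_d$ must be tested.

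### 5.5 Learning with Few Counter-Examples

**Algorithm 2** *Input: the oracles MEMBER and EQUIV, and a function $d(k)$. Output: the minimal automaton. Run $L^\omega$, keeping a sample $R$ that is initially empty. Treat each conjecture as follows:*

1. *Minimize it, obtaining an automaton $\mathcal A$ with $k$ states.*
2. *Label $T_{d(k)}(\mathcal A)$ using MEMBER, and add it to $R$.*
3. *If $\mathcal A$ misclassifies a word of $R$, give that word to $L^\omega$ as a counter-example.*
4. *Otherwise call EQUIV on $\mathcal A$. If it confirms, stop. If not, add the counter-example to $R$ and give it to $L^\omega$.*

**Theorem 12** *With a constant function $d$, algorithm 2 asks at most $\lceil n/(d+1)\rceil$ equivalence queries and takes time polynomial in $n$, $m$ and $\sigma^d$. With $d(k)=\lfloor\log_\sigma k\rfloor$, it asks $O(n/\log n)$ equivalence queries and takes time polynomial in $n$ and $m$.*

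**Proof:** $L^\omega$ receives only true counter-examples, of size at most $\max(m,2n+d(n))$. Theorem 2 and the size of the test suites give correctness and the time bounds.

Let $\mathcal A$, with $k$ states, and $\mathcal A'$ be consecutive automata submitted to EQUIV. Both are correct on $T_{d(k)}(\mathcal A)$. They are inequivalent, because $\mathcal A'$ is correct on the counter-example to $\mathcal A$. By theorem 11, $\mathcal A'$ has at least $k+d(k)+1$ states. No conjecture has more than $n$ states, which proves the first bound.

For the second choice of $d$, at most $\sqrt n$ submitted automata have fewer than $\sqrt n$ states. After each of the others, the number of states grows by at least $\frac12\log_\sigma n$. ∎

The matching lower bound is the usual adversary argument, as in [Balcázar et al. (1994)].

**Claim 13** *A deterministic polynomial learner for $\mathbf B\cap\overline{\mathbf B}$ needs $\Omega(n/\log n)$ equivalence queries, whatever form its conjectures take.*

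**Proof:** Let $n$ be large. Suppose the learner asks at most $n^c$ queries when the target and the counter-examples have size at most $n$. Put $b=\lceil(c+1)\log_2n\rceil$ and $k=\lfloor(n-2)/(b+1)\rfloor$. The sets $\bigcup_{i<k}1^i0w_i\Sigma^\omega$ with $w_i\in\{0,1\}^b$ have weak automata with at most $n$ states.

Initially no $w_i$ is fixed. A membership query beginning with $1^i0w$, where $w\in\{0,1\}^b$ and $w_i$ is not fixed, is answered negatively. This excludes one value of $w_i$. The answers to all other membership queries are already determined.

At an equivalence query, pick some $w_i$ that is not fixed. If the conjecture accepts some $1^i0w0^\omega$ with $w\in\{0,1\}^b$, return that word and exclude $w$. Otherwise fix $w_i$ to a value not yet excluded and return $1^i0w_i0^\omega$.

Since $2^b\ge n^c+2$, at least two values always remain for each $w_i$ that is not fixed. So the learner needs at least $k$ equivalence queries. ∎

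**Corollary 14** *The number of equivalence queries needed to learn $\mathbf B\cap\overline{\mathbf B}$ in deterministic polynomial time is $\Theta(n/\log n)$.*

## 6 An Example Run

We run algorithm 1 on the set $U=(01)^*(10)^\omega$, on which $L^\omega$ needs both a counter-example and a conflict resolution. The sample $W=\{(\lambda,01),(\lambda,10),(0,0)\}$ is representative. It supplies the rows and the first three columns of the following table.

| | $(01)^\omega$ | $(10)^\omega$ | $0^\omega$ | $1(10)^\omega$ | $01(10)^\omega$ |
|---|---|---|---|---|---|
| $\lambda$, $01$ | − | + | − | − | + |
| $0$ | − | − | − | + | − |
| $1$ | + | − | − | − | − |
| $10$ | − | + | − | − | − |
| $00$ | − | − | − | − | − |

Initially $0$ and $00$ have equal rows, but their $1$-successors differ on $(10)^\omega$. This adds the fourth column. The rows of $\lambda$ and $10$ are still equal, and their $0$-successors differ on the new column, which adds the fifth.

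The five rows are now the five states. The components are $\{\lambda,0\}$, $\{1,10\}$ and $\{00\}$. The only positive word of the sample settles in the second, which becomes $F$.

## 7 Conclusion

For $\mathbf B\cap\overline{\mathbf B}$, a sample is complete once it reaches every state and settles in every component. Distinguishing words, test suites and the number of equivalence queries then have the same orders of size as for finite words. The theorem of Trakhtenbrot and Barzdin, in contrast, has no infinitary counterpart unless P = NP.

Our proof of theorem 4 uses four letters, and we have not settled the cases of two and three. The exact worst-case size of a word distinguishing two $n$-state weak automata lies between $2n-4$ and $2n-1$.

## References

[Alluwayma et al. (2025)] Alluwayma, M., Li, Y., Schewe, S., and Tang, Q., Efficient Learning of Weak Deterministic Büchi Automata, arXiv:2508.14274.

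[Angluin (1978)] Angluin, D., On the Complexity of Minimum Inference of Regular Sets, *Inform. and Control* 39, 337-350.

[Angluin (1981)] Angluin, D., A Note on the Number of Queries Needed to Identify Regular Languages, *Inform. and Control* 51, 76-87.

[Angluin (1987)] Angluin, D., Learning Regular Sets from Queries and Counterexamples, *Inform. and Comput.* 75, 87-106.

[Angluin and Fisman (2022)] Angluin, D., and Fisman, D., Constructing Concise Characteristic Samples for Acceptors of Omega Regular Languages, arXiv:2209.09336.

[Balcázar et al. (1994)] Balcázar, J.L., Díaz, J., Gavaldà, R., and Watanabe, O., The Query Complexity of Learning DFA, *New Generation Computing* 12, 337-358.

[Chow (1978)] Chow, T.S., Testing Software Design Modeled by Finite-State Machines, *IEEE Trans. on Software Engineering* 4, 178-187.

[Gold (1978)] Gold, E.M., Complexity of Automaton Identification from Given Data, *Inform. and Control* 37, 302-320.

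[Löding (2001)] Löding, C., Efficient Minimization of Deterministic Weak ω-Automata, *Inform. Process. Letters* 79, 105-109.

[Maler and Pnueli (1995)] Maler, O., and Pnueli, A., On the Learnability of Infinitary Regular Sets, *Inform. and Comput.* 118, 316-326.

[Moore (1956)] Moore, E.F., Gedanken-Experiments on Sequential Machines, in *Automata Studies*, 129-153, Princeton University Press.

[Naor and Reingold (2004)] Naor, M., and Reingold, O., Number-Theoretic Constructions of Efficient Pseudo-Random Functions, *J. of the ACM* 51, 231-262.

[Pitt and Warmuth (1990)] Pitt, L., and Warmuth, M.K., Prediction-Preserving Reducibility, *J. of Computer and System Sciences* 41, 430-467.

[Razborov and Rudich (1997)] Razborov, A.A., and Rudich, S., Natural Proofs, *J. of Computer and System Sciences* 55, 24-35.

[Staiger (1983)] Staiger, L., Finite-State ω-Languages, *J. of Computer and System Sciences* 27, 434-448.

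[Trakhtenbrot and Barzdin (1973)] Trakhtenbrot, B.A., and Barzdin, Y.M., *Finite Automata: Behavior and Synthesis*, North-Holland.

[Ufnarovskii (1985)] Ufnarovskii, V.A., An Independence Theorem and its Consequences, *Mat. Sbornik* 128, 124-132.

[Vasilevskii (1973)] Vasilevskii, M.P., Failure Diagnosis of Automata, *Cybernetics* 9, 653-665.
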